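# A fourth-power law for inertial extragradient algorithms with predetermined parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial extragradient algorithms with diminishing stepsizes solve strongly pseudomonotone variational inequalities without knowledge of the Lipschitz constant $L$. We determine the exact exponent of $L$ that this costs. Let the modulus be 1. With stepsizes $(n+1)^{-1/2}$ and nondecreasing inertia in $[0,\alpha]$, $\alpha<1/3$, relative accuracy $\varepsilon$ is reached in $O(L^4+\ln^2(1/\varepsilon))$ iterations. Conversely, no predetermined stepsizes and nonnegative inertial parameters halve the error in $O(L^a)$ iterations with $a<4$, even on unconstrained strongly monotone problems in Euclidean spaces. For unconstrained strongly convex minimization the optimal exponent is 2. In both cases it is four times the exponent available when $L$ is known. These lower bounds hold for every predetermined linear-span method whose weights on past operator values are nonnegative and decay at most polynomially. We also find the exact trade-off between the exponent and the asymptotic rate, show that restarts break the barrier, and prove that no predetermined linear-span method converges linearly on all problems.

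*MSC:* 65K15, 47H05, 90C25, 90C60.

*Keywords:* variational inequality; strongly pseudomonotone operator; inertial method; diminishing stepsizes; lower complexity bound.

## 1. Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and an operator $A:H\to H$, we seek $p\in C$ with
$$\langle Ap,x-p\rangle\ge0\qquad\forall x\in C.\tag{VIP}$$
Suppose that $A$ is $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma$. If $L$ is known, extragradient methods [2,3,4] reach relative accuracy $\varepsilon$ in $O((L/\gamma)\ln(1/\varepsilon))$ iterations. For strongly convex minimization with known constants, inertia replaces $L/\gamma$ by its square root, up to logarithms [5].

Since these constants are seldom available, several authors use stepsizes $\tau_n$ fixed in advance, with $\tau_n\to0$ and $\sum\tau_n=\infty$ [6,7]. Thong and Hieu [1] combined this device with inertia. Starting from $x_0,x_1\in H$, they compute
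$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nAw_n),$$
followed by one of the updates
$$x_{n+1}=P_{T_n}(w_n-\tau_nAy_n),\tag{ISEGM}$$
$$x_{n+1}=y_n-\tau_n(Ay_n-Aw_n),\tag{ITEGM}$$
where $T_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$. They proved strong convergence for small nondecreasing $\alpha_n$. Their experiments suggested that $\{\tau_n\}$ governs the speed and that inertia helps. This raises three questions. How many iterations does ignorance of $L$ cost? Which stepsizes are best? Can inertia recover the loss?

We answer them at the level of exponents. Normalize $\gamma=1$. Put $\ell=L$ for variational inequalities and $\ell=\sqrt L$ for unconstrained strongly convex minimization, so that tuned methods need about $\ell\ln(1/\varepsilon)$ iterations. We call a predetermined method *persistent* if the weight it gives to a past operator value is nonnegative and never shrinks by more than a polynomial factor (Definition 2.2). ISEGM and ITEGM are persistent for all $\tau_n>0$ and all $\alpha_n\ge0$. For both problem classes, the least $a$ in an iteration bound $O(\ell^a+\ln^b(1/\varepsilon))$ is as follows.

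| Methods | $b\le1$ | $1<b\le2$ | $b\ge2$ |
|---|---|---|---|
| persistent | impossible | $b^2/(b-1)$ | $4$ |
| all predetermined | impossible | $b/(b-1)$ | $b/(b-1)$ |

The algorithms of [1], with suitable parameters, attain the first row. For variational inequalities the stepsize $(n+1)^{-1/2}$ gives the optimal exponent 4, and no nonnegative inertia improves it. Restarts attain the second row.

The lower bounds use unconstrained strongly monotone problems of unrestricted finite dimension. They hold along an unbounded sequence of values of $L$, which is unavoidable because a schedule can be tuned to any single $L$. They do not apply to adaptive stepsizes such as those of [8].

It is known that oversized early steps cause an exponentially large transient. Bach and Moulines [9] gave upper bounds of this kind for stochastic gradient descent. Yang, Li, Fatkhullin and He [10] proved exponential lower bounds for that method with polynomially decaying steps on nonconvex problems. Arjevani and Shamir [11] studied general predetermined methods through polynomials, using quadratic problems. The recent lower bounds for stepsize and momentum schedules in [12,13] concern a known $L$. To our knowledge, the optimal exponent over all inertial schedules with unknown $L$ had not been determined.

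Our upper bounds adapt the Lyapunov arguments of [1,14] and [5,15]. The main new ingredient is a nonlinear construction that transfers an overshoot into a new coordinate. Poisson's inequality then shows that a method which removes this overshoot must create a much larger one on a stiffer problem. The resulting inequality is the one behind the competitive ratio 4 in online bidding [16].

Section 2 contains definitions and lemmas, and Section 3 the main results. Section 4 applies them to concrete stepsizes, including those tested in [1].

## 2. Preliminaries

**Definition 2.1.** An operator $A$ is *$\gamma$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y$. It is *$\gamma$-strongly pseudomonotone on $C$* if, for $x,y\in C$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|x-y\|^2 .$$

The first property implies the second. The upper bounds use the following assumption.

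**(A)** $A$ is $L$-Lipschitz on $H$ and $\gamma$-strongly pseudomonotone on $C$, with $\gamma>0$ and $L\ge\max\{1,\gamma\}$, and $p$ solves (VIP).

We write $\lambda_n=\tau_nL$ and $R_n=\max\{\|x_n-p\|,\|x_{n-1}-p\|\}$. The first lemma is essentially contained in [1].

**Lemma 2.1.** *Under (A), both algorithms satisfy*
$$\|x_{n+1}-y_n\|\le\lambda_n\|y_n-w_n\|,\tag{1}$$
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-(1-\lambda_n^2)\|y_n-w_n\|^2-2\tau_n\gamma\|y_n-p\|^2.\tag{2}$$

**Proof.** Drop the index and write $x^+=x_{n+1}$. Put $\nu=w-\tau Aw-y$ and $\xi=\tau(Aw-Ay)$. Then $\|\xi\|\le\lambda\|y-w\|$ and $\langle\nu,y-p\rangle\ge0$. We claim that $\|x^+-y\|\le\|\xi\|$, which gives (1), and that
$$\|x^+-p\|^2\le\|y-p\|^2+2\langle\nu+\xi,y-p\rangle+\|\xi\|^2.\tag{3}$$
For ITEGM both claims follow from $x^+=y+\xi$.

For ISEGM we have $x^+=P_T(y+\nu+\xi)$ and $y=P_T(y+\nu)$, so $\|x^+-y\|\le\|\xi\|$. Since $p,x^+\in T$,
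$$\langle x^+-y,x^+-p\rangle\le\langle\nu+\xi,x^+-p\rangle\le\langle\nu+\xi,y-p\rangle+\langle\xi,x^+-y\rangle .$$
Inserting this in $\|x^+-p\|^2=\|y-p\|^2+2\langle x^+-y,x^+-p\rangle-\|x^+-y\|^2$ gives (3).

Finally, $\nu+\xi=w-y-\tau Ay$ and $\langle Ay,y-p\rangle\ge\gamma\|y-p\|^2$, so (3) implies (2). ∎

**Lemma 2.2.** *Assume (A) and $\alpha_k\in[0,1]$. If $1\le m\le\Lambda+1$ and $\lambda_k\le(\Lambda/k)^2$ for $1\le k<m$, then $R_n\le e^{10\Lambda}R_1$ for all $n\le m$.*

**Proof.** Since $p=P_C(p-\tau_kAp)$, we have $\|y_k-p\|\le(1+\lambda_k)\|w_k-p\|$. By (1),
$$\|x_{k+1}-p\|\le(1+3\lambda_k+\lambda_k^2)\|w_k-p\|\le3(1+\lambda_k)^3R_k .$$
Hence $R_{k+1}\le24(\Lambda/k)^6R_k$ for $k<m$. Now use $\ln24<4$ and $\sum_{k\le\Lambda}\ln(\Lambda/k)\le\int_0^\Lambda\ln(\Lambda/t)\,dt=\Lambda$. ∎

Let $d\omega=dt/(\pi(1+t^2))$. A nonzero complex polynomial $S$ of degree at most $d$ satisfies the classical inequalities of Poisson and Chebyshev (see [17]):
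$$\ln|S(i)|\le\int_{\mathbb R}\ln|S|\,d\omega,\tag{4}$$
$$|S(t)|\le(2|t|)^d\max_{[-1,1]}|S|\qquad(t\in\mathbb R,\ |t|\ge1).\tag{5}$$

**Lemma 2.3.** *Let $\ell\ge1$, $B>0$ and $0<\eta<1/2$. Let $S$ have degree at most $d$, with $|S|\le1$ on $[-\ell,\ell]$. Suppose that either*

*(a) $|S(i)|\ge e^B$, or*

*(b) $|S(i)|\ge1$ and $|S|\le e^{-2B}$ on $[-1,1]$.*

*Then there is a real $t$ with $|t|>\ell$ such that*
$$\ln|S(t)|\ge\eta B|t|^{1-\eta}\qquad\text{and}\qquad B|t|^{1-2\eta}\le2d/\eta^2 .$$

**Proof.** Since $\omega([-1,1])=1/2$, inequality (4) gives $\int_{|t|>\ell}\ln|S|\,d\omega\ge B$ in both cases. On the other hand,
$$\int_{|t|>\ell}\eta B|t|^{1-\eta}\,d\omega\le\frac{2\eta B}{\pi}\int_1^\infty t^{-1-\eta}\,dt<B .$$
So the first inequality holds at some $t$ with $|t|>\ell$. At this point (5) gives $\ln|S(t)|\le d\ln(2|t|)\le2d|t|^\eta/\eta$, and the second inequality follows. ∎

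For the lower bounds we take $C=H$ and $x_0=x_1$.

**Definition 2.2.** A *predetermined method* consists of an integer $D\ge1$ and real numbers $c_{k,l}$, $h_{n,k}$, all independent of the problem. From $x_1$ it generates query points and iterates
$$u_k=x_1-\sum_{l<k}c_{k,l}Au_l,\qquad x_n=x_1-\sum_{k\le Dn}h_{n,k}Au_k .$$
Here $h_{1,k}=0$, and we set $h_{n,k}=0$ for $k>Dn$. The method is *persistent* if there is $r\ge0$ such that
$$0\le h_{m,k}\le n^rh_{n,k}\qquad\text{for all }k\text{ and all }m\le n .$$

When $C=H$, both ISEGM and ITEGM reduce to $x_{n+1}=w_n-\tau_nAy_n$. Therefore
$$x_n=x_1-\sum_{k<n}\Big(\tau_k\sum_{j=k}^{n-1}\prod_{l=k+1}^{j}\alpha_l\Big)Ay_k ,$$
and they are persistent with $D=2$, $r=0$ whenever $\tau_n,\alpha_n\ge0$. The formula does not depend on how the points $y_k$ are formed. It thus covers the gradient, heavy ball, Nesterov, Popov and reflected gradient methods too. Multistep inertia with nonnegative coefficients is also persistent, as is the anchored scheme $x_{n+1}=\beta_nx_1+(1-\beta_n)(x_n-\tau_nAy_n)$ with $0\le\beta_n\le1/2$ and $\beta_n=O(1/n)$.

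Let $\mathcal M_1(L)$ be the class of 1-strongly monotone, $L$-Lipschitz operators on Euclidean spaces. Let $\mathcal M_2(L)$ be its subclass of gradients. For a fixed method and $\mu\in\{1,2\}$ define
$$E_n(L)=\sup\Big\{\frac{\|x_n-p\|}{\|x_1-p\|}:A\in\mathcal M_\mu(L),\ x_1\ne p\Big\},$$
$$N_0(L)=\inf\{n:E_n(L)\le\tfrac12\},\qquad N(L)=\inf\{n:E_k(L)\le\tfrac12\text{ for all }k\ge n\}.$$
These quantities are nondecreasing in $L$, and $N_0\le N$.

For $\ell,B\ge1$, an *$(\ell,B)$-problem* is an operator $A$ on a Euclidean space, together with a unit starting vector, such that:

- $A0=0$, and $A$ is a gradient if $\mu=2$;
- $A$ is $(1+1/B)$-strongly monotone and $(5\ell^\mu-1/B)$-Lipschitz.

Such an operator belongs to $\mathcal M_\mu(5\ell^\mu)$. It remains an $(\ell',B')$-problem for $\ell'\ge\ell$ and $B'\ge B$.

The simplest examples are scalar. Put
$$\mathbb K=\mathbb C\cong\mathbb R^2,\ \ \zeta(t)=2(1+it)\quad(\mu=1);\qquad\quad\mathbb K=\mathbb R,\ \ \zeta(t)=2(1+t^2)\quad(\mu=2).$$
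For real $|t|\le\ell$, multiplication by $\zeta(t)$ on $\mathbb K$, started at $x_1=1$, is an $(\ell,1)$-problem. On it, $x_n=S_n(t)$, where $S_n$ is a polynomial of degree at most $2Dn$. Since $\zeta(i)=0$, we have $S_n(i)=1$.

## 3. Main results

We begin with a bound for the algorithms of [1] that is valid from the first iteration.

**Theorem 3.1.** *Assume (A). Let $\{\alpha_n\}$ be nondecreasing with $0\le\alpha_n\le\alpha<1/3$, and put $\bar\lambda=(1-3\alpha)/4$. If $\tau_kL\le\bar\lambda$ for all $k\ge m$, then ISEGM and ITEGM satisfy*
$$\|x_n-p\|\le4R_m\exp\Big(-\frac\gamma4\sum_{k=m}^{n-1}\tau_k\Big)\qquad(n\ge m).\tag{6}$$
*In particular, if $\tau_n=(n+1)^{-s}$ with $0<s<1$, then*
$$\|x_n-p\|\le4R_1\exp\Big(11(L/\bar\lambda)^{1/s}-\frac\gamma4\,n^{1-s}\Big)\qquad(n\ge1).\tag{7}$$

**Proof.** Put $\varphi_n=\|x_n-p\|^2$, $\delta_n=\|x_n-x_{n-1}\|^2$ and $\rho=1-3\bar\lambda\in(0,1)$. Let $n\ge m$. By (1),
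$$\varphi_{n+1}\le2\|y_n-p\|^2+2\lambda_n^2\|y_n-w_n\|^2,\qquad\|x_{n+1}-w_n\|\le(1+\lambda_n)\|y_n-w_n\| .$$
We also have $\tau_n\gamma\le\lambda_n$ and $1-\lambda^2-2\lambda^3\ge(1-3\lambda)(1+\lambda)^2$ for $\lambda\ge0$. Hence (2) gives
$$(1+\tau_n\gamma)\varphi_{n+1}\le\|w_n-p\|^2-\rho\|x_{n+1}-w_n\|^2.\tag{8}$$
The definition of $w_n$ yields
$$\|w_n-p\|^2=(1+\alpha_n)\varphi_n-\alpha_n\varphi_{n-1}+\alpha_n(1+\alpha_n)\delta_n,$$
$$\|x_{n+1}-w_n\|^2\ge(1-\alpha_n)\delta_{n+1}-\alpha_n(1-\alpha_n)\delta_n .$$
Set $V_n=\varphi_n-\alpha_n\varphi_{n-1}+2\alpha\delta_n$. Substituting in (8) and using $\alpha_n\le\alpha_{n+1}\le\alpha$, we get
$$V_{n+1}+\tau_n\gamma\varphi_{n+1}+\big(\rho(1-\alpha)-2\alpha\big)\delta_{n+1}\le V_n .$$
The last coefficient is at least $\bar\lambda\ge\tau_n\gamma$, and $V_{n+1}\le\varphi_{n+1}+\delta_{n+1}$. Thus $(1+\tau_n\gamma)V_{n+1}\le V_n$.

From $\varphi_{n-1}\le2\varphi_n+2\delta_n$ we obtain $V_n\ge\varphi_n/3$. Also $V_m\le\frac{11}3R_m^2$. Since $\ln(1+t)\ge t/2$ on $[0,1]$, (6) follows.

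For (7), let $\Lambda=(L/\bar\lambda)^{1/s}>1$, and let $m\ge1$ be the least integer with $m+1\ge\Lambda$. Then $m<\Lambda$, and Lemma 2.2 gives $R_n\le e^{10\Lambda}R_1$ for $n\le m$. For $n\ge m$,
$$\sum_{k=m}^{n-1}(k+1)^{-s}\ge(n-m)n^{-s}\ge n^{1-s}-m^{1-s}.\tag{9}$$
As $\gamma m^{1-s}\le L\Lambda^{1-s}\le\Lambda$, estimate (7) follows both for $n\ge m$ and for $n<m$. ∎

On gradients, the same algorithms are faster when the inertia tends to 1.

**Theorem 3.2.** *Let $C=H$ and $A=\nabla f$, where $f$ is 1-strongly convex and $A$ is $L$-Lipschitz, $L\ge1$. For $0<s<1$ put*
$$\theta_n=(n+1)^{-s},\qquad\tau_n=\theta_n^2,\qquad\alpha_n=\theta_n\Big(1-\frac{\theta_n}2\Big)\Big(\frac1{\theta_{n-1}}-1\Big)\in[0,1).$$
*Then ISEGM and ITEGM satisfy*
$$\|x_n-p\|\le5R_1\exp\Big(12(2L)^{1/(2s)}-\frac14\,n^{1-s}\Big)\qquad(n\ge1).$$

**Proof.** Suppose that $\lambda_n\le1/2$. Then (1) and the triangle inequality give $\|x_{n+1}-y_n\|\le\|x_{n+1}-w_n\|$. Smoothness and convexity at $y_n$ give, for every $z\in H$,
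$$f(x_{n+1})\le f(z)+\langle Ay_n,x_{n+1}-z\rangle+\tfrac L2\|x_{n+1}-y_n\|^2 .$$
Since $\tau_nAy_n=w_n-x_{n+1}$, it follows that
$$f(x_{n+1})+\frac{\|x_{n+1}-z\|^2}{2\tau_n}\le f(z)+\frac{\|w_n-z\|^2}{2\tau_n}.$$
Take $z=(1-\theta_n)x_n+\theta_np$, and put $v_n=x_{n-1}+(x_n-x_{n-1})/\theta_{n-1}$. Then
$$x_{n+1}-z=\theta_n(v_{n+1}-p),\qquad w_n-z=\theta_n\Big[\big(1-\tfrac{\theta_n}2\big)(v_n-p)+\tfrac{\theta_n}2(x_n-p)\Big].$$
Let $F_n=f(x_n)-f(p)$ and $V_n=F_n+\frac12\|v_n-p\|^2$. By convexity and $\|x_n-p\|^2\le2F_n$,
$$V_{n+1}\le(1-\theta_n)F_n+\tfrac12\big(1-\tfrac{\theta_n}2\big)\|v_n-p\|^2+\tfrac{\theta_n}4\|x_n-p\|^2\le\big(1-\tfrac{\theta_n}2\big)V_n.\tag{10}$$

Let $\Lambda=(2L)^{1/(2s)}$, and let $m\ge1$ be the least integer with $m+1\ge\Lambda$. Then $m<\Lambda$, and (10) holds for $n\ge m$. Lemma 2.2 gives $R_n\le e^{10\Lambda}R_1$ for $n\le m$, which settles these indices. Since $1/\theta_{m-1}\le\sqrt{2L}$, we have $V_m\le10LR_m^2$. By (9) and (10), for $n\ge m$,
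$$\|x_n-p\|^2\le2V_n\le20LR_m^2\exp\big(-\tfrac12(n^{1-s}-\Lambda)\big).$$
The result follows from $\sqrt L\le e^\Lambda$. ∎

We turn to lower bounds. The next lemma moves an overshoot into a new coordinate, whose stiffness can be chosen freely afterwards.

**Lemma 3.1.** *Let a persistent method satisfy $\|x_m\|\ge e^B$ on some $(\ell,B)$-problem. Let $n\ge m$ and $d=Dn$. Then there is a polynomial $S$ of degree at most $2d$ such that*
$$S(i)\ge\frac{e^B-1}{90B\ell^\mu d^3n^r},\tag{11}$$
*and, for every real $t$, there is a $(\max\{\ell,|t|\},2B)$-problem whose $n$-th iterate has norm at least $|S(t)|$.*

**Proof.** Let $A$ be the given operator and $u_1,\dots,u_d$ its first $d$ query points. By persistence,
$$e^B-1\le\|x_m-x_1\|\le5\ell^\mu n^r\sum_{k\le d}h_{n,k}\|u_k\| .$$
So for some $j\le d$, the number $\rho=\|u_j\|$ is positive and satisfies
$$h_{n,j}\,\rho\ge\frac{e^B-1}{5\ell^\mu n^rd}.\tag{12}$$

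*A switch that is flat at all query points.* Put $g=u_j/\rho$ and $\Delta=\rho/d$. At most $d-1$ of the numbers $\langle g,u_k\rangle$ lie in $(0,\rho)$. Hence there is an open interval $I\subset(0,\rho)$ of length $\Delta$ that contains none of them.

Choose a piecewise quadratic $C^1$ function $\phi:\mathbb R\to[0,1]$, equal to 0 to the left of $I$ and to 1 to the right of $I$, with $|\phi'|\le2/\Delta$ and $|\phi''|\le4/\Delta^2$ almost everywhere. Set
$$\kappa=\frac{\Delta}{18Bd},\qquad\psi_k=\kappa\,\phi(\langle g,u_k\rangle).$$
Then $\psi_k\ge0$, $\psi_j=\kappa$, and $\phi'(\langle g,u_k\rangle)=0$ for all $k\le d$.

*The polynomial.* Define polynomials in $z$ by
$$v_k(z)=-\sum_{l<k}c_{k,l}\big(zv_l(z)-\psi_l\big),\qquad Q(z)=-\sum_{k\le d}h_{n,k}\big(zv_k(z)-\psi_k\big).$$
The degree of $Q$ is at most $d$. Put $S=Q\circ\zeta$. All $h_{n,k}$ and $\psi_k$ are nonnegative, so
$$S(i)=Q(0)=\sum_{k\le d}h_{n,k}\psi_k\ge\kappa h_{n,j}.$$
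Together with (12), this proves (11).

*The new problem.* Fix a real $t$ and let $z=\zeta(t)$. Put $F=\{\operatorname{Re}v_k(z):k\le d\}$ and
$$\chi(x)=\int_0^x\max\{0,\,1-\operatorname{dist}(x',F)/\Delta\}\,dx' .$$
Then $|\chi|\le d\Delta$ and $0\le\chi'\le1$. Moreover, $\chi'$ is $(1/\Delta)$-Lipschitz and equals 1 on $F$. On the product of the old space with $\mathbb K$ define
$$G(u,v)=\kappa\,\phi(\langle g,u\rangle)\,\chi(\operatorname{Re}v),\qquad\tilde A(u,v)=(Au,zv)-\nabla G(u,v).$$
Adding the bounds on the four second partial derivatives shows that $\nabla G$ is Lipschitz with constant at most $\kappa(4d+5)/\Delta\le1/(2B)$. Also $\nabla G(0,0)=0$, because $\phi(0)=\phi'(0)=0$. The block diagonal part of $\tilde A$ has the constants of a $(\max\{\ell,|t|\},B)$-problem. Hence $\tilde A$, started at $(x_1,0)$, is a $(\max\{\ell,|t|\},2B)$-problem.

By the choice of $\phi$ and $\chi$,
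$$\tilde A\big(u_k,v_k(z)\big)=\big(Au_k,\ zv_k(z)-\psi_k\big)\qquad(k\le d).$$
By induction on $k$, the first $d$ query points for $\tilde A$ are $(u_k,v_k(z))$. The $n$-th iterate is therefore $(x_n,S(t))$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $\mu\in\{1,2\}$ and $a>0$. Suppose that a persistent method satisfies $N_0(L)=O(L^{a/\mu})$ on $\mathcal M_\mu(L)$ as $L\to\infty$. Then:*

*(i) $a\ge4$.*

*(ii) If $\sup_nE_n(L)\le\exp(O(L^{\sigma/\mu}))$ for some $\sigma\le2$, then $\sigma>1$ and $a\ge\sigma^2/(\sigma-1)$.*

*(iii) If also $N(L)=O(L^{a/\mu})$ and $E_n(5)=O(\exp(-c_0n^{1/b}))$ for some $c_0>0$ and $0<b\le2$, then $b>1$ and $a\ge b^2/(b-1)$.*

**Proof.** For (i) and (ii) put $n(\ell)=N_0(5\ell^\mu)$. For (iii) put $n(\ell)=N(5\ell^\mu)$. In both cases $n(\ell)$ is nondecreasing, and
$$n(\ell)\le K\ell^a,\qquad E_{n(\ell)}(5\ell^\mu)\le\tfrac12\qquad(\ell\ge1).\tag{13}$$
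Throughout, $0<\eta<1/2$. The letters $c,K$ denote positive constants that may depend on the method and on the exponents, but not on $\ell$, $B$, $t$ or $n$.

Call $(\ell,B)$ *attainable* if $\|x_m\|\ge e^B$ on some $(\ell,B)$-problem for some $m\le n(\ell)$. Let $q$ be the supremum of all $\beta$ for which there are attainable pairs with $B\ge\ell^\beta$ and $\ell$ arbitrarily large.

*Step 1: $q\ge1$.* Let $n=n(\ell)$. By (13), $|S_n|\le1/2$ on $[-\ell,\ell]$, while $S_n(i)=1$. Lemma 2.3(b) gives a real $t$ with $|t|>\ell$ and
$$B':=\ln|S_n(t)|\ge c|t|^{1-\eta}.$$
For large $\ell$ we have $B'\ge1$. Since $n\le n(|t|)$, the pair $(|t|,B')$ is attainable. Thus $q\ge1-\eta$ for every $\eta$.

*Step 2: $q\le a-1$ and $q\ge a/(a-q)$.* Fix $0<\beta<q$. Take an attainable pair with $B\ge\ell^\beta$ and $\ell$ large, and apply Lemma 3.1 with $n=n(\ell)$.

By (13), the denominator in (11) is bounded by a fixed power of $B$ times a constant. So $S(i)\ge e^{B/2}$ once $\ell$ is large. For $|t|\le\ell$, the problem supplied by Lemma 3.1 lies in $\mathcal M_\mu(5\ell^\mu)$. Hence (13) gives $|S|\le1/2$ on $[-\ell,\ell]$. By Lemma 2.3(a), there is a real $t$ with $|t|>\ell$ such that
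$$B':=\ln|S(t)|\ge\tfrac\eta2B|t|^{1-\eta},\qquad B|t|^{1-2\eta}\le K\ell^a.\tag{14}$$
For large $\ell$ we have $B'\ge2B$. Lemma 3.1 and $n\le n(|t|)$ then show that $(|t|,B')$ is attainable.

The second inequality in (14) gives
$$\ell^{1-2\eta}\le|t|^{1-2\eta}\le K\ell^{a-\beta}.$$
Since $\ell$ is arbitrarily large and $\eta$ is arbitrary, $\beta\le a-1$. Thus $q\le a-1$. The same inequality gives $\ell\ge c|t|^{(1-2\eta)/(a-\beta)}$, and therefore
$$B'\ge c\,\ell^\beta|t|^{1-\eta}\ge c\,|t|^{1-\eta+\beta(1-2\eta)/(a-\beta)}.$$
As $|t|$ is arbitrarily large, $q$ is at least this exponent. Letting $\eta\to0$ and $\beta\to q$, we obtain
$$q\ge1+\frac q{a-q}=\frac a{a-q}.$$

*Step 3: proof of (i) and (ii).* The last inequality says that $a(q-1)\ge q^2$. Hence
$$q>1\qquad\text{and}\qquad a\ge\frac{q^2}{q-1}\ge4.\tag{15}$$
This proves (i). Under the hypothesis of (ii), every attainable pair has $B\le K\ell^\sigma$, so $q\le\sigma$. The function $q^2/(q-1)$ decreases on $(1,2]$, and (ii) follows.

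*Step 4: proof of (iii).* For large $n$, we have $|S_n|\le\exp(-2B_n)$ on $[-1,1]$, where $B_n=c_0n^{1/b}/4$. Lemma 2.3(b), with $\ell=1$, gives real numbers $t_n$ with $|t_n|>1$ and
$$B_n':=\ln|S_n(t_n)|\ge c\,n^{1/b}|t_n|^{1-\eta},\qquad|t_n|^{1-2\eta}\le Kn^{1-1/b}.\tag{16}$$
For large $n$ we have $B_n'\ge1$, so $E_n(5|t_n|^\mu)>1/2$. By the definition of $N$,
$$n<N(5|t_n|^\mu)\le K|t_n|^a.\tag{17}$$
Thus $|t_n|\to\infty$, and (16) forces $b>1$.

By (17), the pair $(|t_n|,B_n')$ is attainable. By (16), $B_n'\ge c|t_n|^{1-\eta+(1-2\eta)/(b-1)}$. Hence $q\ge b/(b-1)\ge2$. The function $q^2/(q-1)$ increases on $[2,\infty)$, so (15) gives $a\ge b^2/(b-1)$. ∎

**Corollary 3.1.** *Let $\mu\in\{1,2\}$ and $a,b>0$. There is a persistent method with $E_n(L)\le\varepsilon$ whenever*
$$n\ge K\big(L^{a/\mu}+\ln^b(1/\varepsilon)\big)\qquad(L\ge1,\ 0<\varepsilon\le1/2),$$
*for some constant $K$, if and only if*
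$$1<b\le2,\ \ a\ge\frac{b^2}{b-1},\qquad\text{or}\qquad b\ge2,\ \ a\ge4 .$$
*In these cases ISEGM and ITEGM, with suitable parameters, are such methods.*

**Proof.** Necessity follows from Theorem 3.3(i) and (iii). For sufficiency, take $s=\min\{1/2,\,1-1/b\}$ in Theorem 3.1 if $\mu=1$, and in Theorem 3.2 if $\mu=2$. This gives the exponents $1/(s(1-s))$ and $1/(1-s)$. ∎

**Remark 3.1.** Selecting the best iterate does not remove the barrier. Fix a persistent method and $0<a<4$. By Theorem 3.3(i), there are arbitrarily large $L$ such that $E_n(L)>1/2$ for all $n\le J=\lfloor L^{a/\mu}\rfloor$. For each such $n$, choose a problem with initial error 1 and $n$-th error above $1/2$. The direct sum of these problems lies in $\mathcal M_\mu(L)$. On it, each of the first $J$ iterates has relative error above $1/(2\sqrt J)\ge\frac12L^{-2/\mu}$.

Finally, we drop persistence.

**Theorem 3.4.** *Let $\mu\in\{1,2\}$.*

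*(i) For every predetermined method there is $\lambda\ge2$ such that, for $Ax=\lambda x$ on $\mathbb R$ and $x_1=1$, we have $\limsup_n|x_n|^{1/n}\ge1$.*

*(ii) If a predetermined method satisfies $N(L)=O(L^{a/\mu})$ and $E_n(5)=O(\exp(-c_0n^{1/b}))$ with $a,b,c_0>0$, then $b>1$ and $a\ge b/(b-1)$.*

*(iii) For every $b>1$ and $a=b/(b-1)$, there are a predetermined method and constants $c,K>0$ such that $E_n(L)\le K\exp(-cn^{1/b})$ for all $L\ge1$ and $n\ge KL^{a/\mu}$.*

**Proof.** (i) Use the polynomials $S_n$ for $\mu=2$. Suppose that $\limsup_n\frac1n\ln|S_n(t)|<0$ for every real $t$. Then the closed sets $\{t:\sup_n|S_n(t)|\le j\}$, $j\in\mathbb N$, cover $\mathbb R$. By Baire's theorem, one of them contains an interval. After an affine change of variable, (5) gives
$$\tfrac1n\ln|S_n(t)|\le K\big(1+\ln(1+|t|)\big)\qquad(t\in\mathbb R),$$
and the right side is $\omega$-integrable. By (4) and the reverse Fatou lemma,
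$$0\le\limsup_n\int\tfrac1n\ln|S_n|\,d\omega\le\int\limsup_n\tfrac1n\ln|S_n|\,d\omega<0,$$
a contradiction.

(ii) The derivation of (16), (17) and $b>1$ used neither persistence nor $b\le2$. These inequalities give $|t_n|^{1-2\eta}\le K|t_n|^{a(1-1/b)}$ with $|t_n|\to\infty$. Let $\eta\to0$.

(iii) We use the standard doubling device. Put $s=1/a$. For $J=1,2,4,\dots$, restart from the initial point and run $J$ steps of ITEGM with constant parameters, chosen as follows with $\theta=J^{-s}$:

- $\tau=\theta$ and $\alpha=0$ if $\mu=1$;
- $\tau=\theta^2$ and $\alpha=(1-\theta/2)(1-\theta)$ if $\mu=2$.

Let $x_n$ be the last point of the latest stage completed within $n-1$ steps. For $n\ge2$, that stage has $J>n/4$.

Suppose that $J^s\ge4L^{1/\mu}$. If $\mu=1$, then (6) bounds the relative error of the stage by $4\exp(-J^{1-s}/4)$. If $\mu=2$, then (10) also holds for constant $\theta_n=\theta$, and $V_1\le L\|x_1-p\|^2$. So the relative error is at most
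$$\sqrt{2L}\exp(-J^{1-s}/4)\le J^s\exp(-J^{1-s}/4).$$
Since $1-s=1/b$, the claim follows. ∎

## 4. Illustrations

The following examples are deductions from Section 3. In all of them $\mu=1$, and we use ISEGM or ITEGM with nondecreasing $\alpha_n\in[0,\alpha]$, $\alpha<1/3$.

**Example 1 (power stepsizes).** Let $\tau_n=(n+1)^{-s}$ with $0<s<1$. Then the least $a$ with $N(L)=O(L^a)$ is
$$a=\frac1{s(1-s)}.$$
The upper bound is (7). For the lower bound, combine (7) with Theorem 3.3(ii) and $\sigma=1/s$ when $s\ge1/2$. When $s\le1/2$, use Theorem 3.3(iii) with $b=1/(1-s)$. The unique best power is $s=1/2$, which gives the first sequence tested in [1].

**Example 2 (harmonic and smaller stepsizes).** The other four sequences tested in [1] are nonincreasing and satisfy $\tau_n\le K/(n+1)$. For any such sequence, Lemma 2.2 with $\Lambda=KL/\bar\lambda$ and estimate (6) give $\sup_nE_n(L)\le\exp(O(L))$. By Theorem 3.3(ii), $N_0(L)$ is not bounded by any polynomial in $L$.

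**Example 3 (slowly decreasing stepsizes).** Let $\epsilon_n>0$ tend to 0, and take $\tau_n=\sup_{k\ge n}\sqrt{\epsilon_k}$. Then $\sum_{k=m}^{n-1}\tau_k\ge(n-m)\sqrt{\epsilon_n}$. By (6), $\|x_n-p\|=O(e^{-n\epsilon_n})$ on every problem satisfying (A). So these algorithms can achieve any prescribed subexponential rate. By Theorem 3.4(i), no predetermined method achieves a linear rate on all problems.

**Example 4 (size of the transient).** Take $Ax=100x$ on $\mathbb R$, $x_1=1$, $\alpha_n=0$ and $\tau_n=(n+1)^{-1/2}$. Then $x_{n+1}=(1-\lambda_n+\lambda_n^2)x_n$, and $\lambda_n\ge2$ for $n\le2499$. Hence $x_{2500}\ge3^{2499}>10^{1190}$.

An exponential transient cannot be avoided. The estimate in Step 1 of the proof of Theorem 3.3 uses only the finiteness of $N_0$. It shows that every predetermined method with $N_0(L)<\infty$ for all $L$ satisfies $\sup_nE_n(L)\ge\exp(L^{1-\eta})$ for each $\eta>0$ and arbitrarily large $L$.

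## 5. Conclusions

For persistent methods, fixing all parameters in advance multiplies the optimal exponent of the Lipschitz constant by four. It rises from 1 to 4 for strongly pseudomonotone variational inequalities, and from $1/2$ to 2 for unconstrained strongly convex minimization. The algorithms of Thong and Hieu attain both exponents with suitable parameters, and no other nonnegative inertia does better. To go below them, a method must leave the persistent class, for example by restarting, or must adapt to the values it observes.

Our hard problems are unconstrained, and we make no claim about feasible sets of a fixed diameter. We also leave open the optimal exponent for randomized schedules.
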